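# Robust Kalman Filtering: One Filter Is Asymptotically Minimax for Every Ergodic Output Law in the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation when the actual model lies in a ball about a nominal Gaussian state-space model. The ball bounds the long-run Kullback-Leibler divergence of the model increments, conditionally on past observations. Its models may be non-Gaussian and nonstationary, provided the squared noise is uniformly integrable. For every ergodic law of the nominal Kalman residuals allowed by the ball, we find the minimax time-averaged error over the models producing that law, together with the optimal filter and a least favorable model. We then construct a single adaptive filter which asymptotically attains all these values and remains minimax over the whole ball. Both results hold for every tolerance.

## I. Introduction

A robust filter protects a state estimate against errors in the state-space model. It is usually designed before any data are collected. It therefore keeps guarding against models which the data may long since have ruled out.

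Levy and Nikoukhah [2], see also [3], [4], describe the modeling error by a tolerance $c$ on the Kullback-Leibler divergence of each model increment, given the past observations. Their filter obeys a Kalman-like recursion, whose convergence for small $c$ is studied in [5]. Zorzi and Levy [1] showed that, for small $c$, the associated least favorable model also reaches a steady state. Later work treats other divergences and degenerate densities [6], [7], Wasserstein balls [8], [9], and regret with respect to the smoother [10]. All these filters are linear, with coefficients that do not depend on the data.

The result of [1] raises a question. If nature settles on a steady-state model, then the law of the observations can be learned, although the law of the state given the observations cannot. What is the minimax error once the former is known? Can a filter attain it without being told that law, and without losing its guarantee over the whole ball?

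In this paper we answer both questions for the long-run mean-square error. We assume that the nominal model is detectable with nondegenerate noise, and that the actual squared noise is uniformly integrable. The *output law* $\mu$ is the law of the residuals of the nominal Kalman filter. For every $c>0$ and every ergodic $\mu$ allowed by the ball, Gaussian or not, the minimax error over the models with output law $\mu$ is
$$V(\mu)=\inf_\theta\ \frac{2(c-d(\mu))-\log\det(I-\Gamma X)+\operatorname{tr}(K\Delta(\mu))}{\theta}.$$
Thus $\mu$ enters only through its divergence rate $d(\mu)$ and one matrix $\Delta(\mu)$. The matrices $X$ and $K$ come from the equation
$$X=\Phi^T(X^{-1}-\Gamma)^{-1}\Phi+\theta I .$$
This is the Riccati-like equation of [1], written for the nominal smoother instead of the robust filter.

Our main result, Theorem 4.1, gives one filter which attains $V(\mu)$ for all such $\mu$ and is also minimax over the whole ball. If $C\neq0$, every linear filter is worse than this filter, on some model of the ball, by an amount at least proportional to $c$. The conditioning on past observations introduced in [2] is essential: we give an example where the two optimality properties are incompatible without it. The results are asymptotic, and we do not obtain a rate of convergence.

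Several ingredients are known. The nominal smoother is minimax in the noncausal problem [3]. The separation of the smoothing error from the cost of causality is used in [9], [10], and [9] solves a weighted Wiener-Hopf problem related to that of Section III. Divergence balls restricted by observed data appear in econometrics [16]. Exponential weighting over a growing family of predictors is standard in universal prediction [14], [15]. Universal filters [12], [13] replace the unobserved error by an unbiased estimate, which requires known noise statistics, while [11] studies regret against the Kalman filter of an unknown linear system. In our ball all the noise statistics are uncertain. We replace the error by an observable upper bound, and show that the best such bound is exactly $V(\mu)$.

Section II formulates the problem. Section III constructs the least favorable model for a given output law. Section IV constructs the adaptive filter and proves the main result. Section V compares it with linear filters, Section VI contains an example, and Section VII concludes.

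The notation is as follows. $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. A matrix is stable if its spectral radius is less than one. $\mathcal N_\Sigma$ is the zero-mean Gaussian density with covariance $\Sigma$. For functions of frequency, $\int$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. A function $M(\omega)=\sum_jM_je^{ij\omega}$ acts on sequences by $(Ma)_t=\sum_jM_ja_{t+j}$, and $[M]_N$ is the block Toeplitz matrix $(M_{s-t})_{t,s=1}^N$. For jointly stationary sequences, $\langle a,b\rangle=\mathbb E[a_0^Tb_0]$. We use the standard properties of entropy and of the divergence $D_{KL}$ [19], [20], including the Donsker-Varadhan formula
$$D_{KL}(\alpha\|\beta)=\sup_h\ \{\mathbb E_\alpha h-\log\mathbb E_\beta e^h\}.\tag{1}$$
Here $h$ may range over the $\alpha$-integrable functions, or over the continuous functions with compact support.

## II. Robust filtering problem

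The nominal model is
$$x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,\tag{2}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $v_t$ is white Gaussian noise with unit variance. As in [1], [2], the matrix $[B^T\ D^T]^T$ is square and invertible. We assume that $(A,C)$ is detectable.

Let $P>0$ be the steady-state prediction error covariance of the Kalman filter. Put $R=CPC^T+DD^T$ and $G=(APC^T+BD^T)R^{-1}$, so that $F=A-GC$ is stable. Whatever the actual model is, we define
$$\nu_t=R^{-1/2}(y_t-C\bar x_t),\qquad \bar x_{t+1}=A\bar x_t+GR^{1/2}\nu_t,\qquad \bar x_0=0 .$$
The error $e_t=x_t-\bar x_t$ satisfies $e_{t+1}=Fe_t+(B-GD)v_t$. Given $e_t$, the map $v_t\mapsto(e_{t+1},\nu_t)$ is an affine bijection.

The residuals $\nu_0,\dots,\nu_{t-1}$ generate the same $\sigma$-field $\mathcal Y_t$ as $y_0,\dots,y_{t-1}$. Hence any filter can be written as $\hat x_t=\bar x_t+g_t$, where $g_t$ is an arbitrary measurable function of these residuals. We identify the filter with $g$.

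A *model* $Q$ is a probability space with a filtration $\mathcal F_t$ on which (2) holds. Here $x_0$ is $\mathcal F_0$-measurable and square integrable, $v_t$ is $\mathcal F_{t+1}$-measurable, and the family $|v_t|^2$ is uniformly integrable. Since $F$ is stable, $|e_t|^2$ and $|\nu_t|^2$ are then uniformly integrable too. The divergence between the actual and nominal transition laws, and its block average, are
$$k_t=D_{KL}\big(\mathrm{law}(v_t|\mathcal F_t)\,\|\,\mathcal N_I\big),\qquad \bar k_{s,N}=\frac1N\sum_{t=s}^{s+N-1}k_t .$$
The ball $\mathcal B_c$ consists of the models such that
$$\lim_{N\to\infty}\ \sup_{s\ge0}\ \mathbb E\big(\mathbb E[\bar k_{s,N}|\mathcal Y_s]-c\big)^+=0.\tag{3}$$
In particular, it contains every model satisfying the incremental constraint $\mathbb E[k_t|\mathcal Y_t]\le c$ of [2]. The cost is
$$J(g,Q)=\limsup_{T\to\infty}J_T(g,Q),\qquad J_T(g,Q)=\frac1T\sum_{t=1}^T\mathbb E|e_t-g_t|^2 .$$
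This game differs from that of [2], where the players are myopic and the increments need not be normalized for each value of the state.

A model is *stationary* if $(v_t)_{t\in\mathbb Z}$ is stationary, $\mathcal F_t=\sigma(v_s,s<t)$, and $x_0=\sum_{j\ge0}F^j(B-GD)v_{-1-j}$. Specifying such a model is equivalent to specifying a square integrable stationary process $(e_t,\nu_t)_{t\in\mathbb Z}$. Its divergence rate is $k(Q)=\mathbb Ek_0$. By the $L^1$ ergodic theorem, $\mathcal B_c$ contains every ergodic stationary model with $k(Q)\le c$.

The *output law* of a stationary model is the law $\mu$ of $\nu$. Knowing it amounts to knowing the law of the observations. For a general model, put $\nu_t=0$ for $t<0$ and
$$\mu_T=\frac1T\sum_{t=1}^T\mathrm{law}\big((\nu_{t+s})_{s\in\mathbb Z}\big).$$
This sequence is tight, and its weak limit points are stationary. We denote the set of limit points by $\mathcal M(Q)$ and define
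$$\mathcal B_c(\mu)=\{Q\in\mathcal B_c:\ \mathcal M(Q)=\{\mu\}\}.$$
The divergence rate of a stationary law $\mu$ is
$$d(\mu)=\mathbb E\,D_{KL}\big(\mathrm{law}(\nu_0|\nu_s,s<0)\,\|\,\mathcal N_I\big).$$
If it is finite, then $\nu_0$ is square integrable, by (1).

We will use the backward form of the nominal model, see [17]. In the nominal steady state, $(e_t,e_{t+1},\nu_t)$ is a nondegenerate Gaussian vector, and $e_{t+1}$ and $\nu_t$ are independent with covariances $P$ and $I$. Regressing $e_t$ on them gives
$$e_t=\Phi e_{t+1}+L\nu_t+\eta_t,\qquad \Phi=PF^TP^{-1},\quad L=PC^TR^{-1/2}.\tag{4}$$
Here $\Phi$ is stable, and $\eta_t$ has covariance $\Gamma=P-\Phi P\Phi^T-LL^T>0$. The nominal transition density $\phi$ therefore satisfies
$$\mathcal N_P(e_t)\,\phi(e_{t+1},\nu_t|e_t)=\mathcal N_P(e_{t+1})\,\mathcal N_I(\nu_t)\,\mathcal N_\Gamma(\eta_t).\tag{5}$$
Under any other model we take (4) as the definition of $\eta_t$.

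The nominal smoothed estimate of $e_t$ is
$$m_t=\sum_{j\ge0}\Phi^jL\nu_{t+j}.$$
Its nominal error has covariance $\Pi=\Phi\Pi\Phi^T+\Gamma$ and spectral density
$$S(\omega)=(I-e^{i\omega}\Phi)^{-1}\Gamma(I-e^{i\omega}\Phi)^{-*}.$$
We put $\bar\theta=1/\max_\omega\|S(\omega)\|$ and $W_\theta=(I-\theta S)^{-1}$ for $0\le\theta<\bar\theta$.

## III. Least favorable model for a given output law

We begin with the Riccati-like equation, in a form that also covers $\theta=0$.

**Lemma 3.1.** For $\theta\in[0,\bar\theta)$ the equation
$$X=\Phi^TX\Phi_\theta+\theta I,\qquad \Phi_\theta:=(I-\Gamma X)^{-1}\Phi,\tag{6}$$
has a unique symmetric solution with $X<\Gamma^{-1}$ and $\Phi_\theta$ stable. This solution is continuous in $\theta$, vanishes at $\theta=0$, and satisfies $X<\Pi^{-1}$. Moreover,
$$S^{-1}-\theta I=(I-e^{i\omega}\Phi_\theta)^*(\Gamma^{-1}-X)(I-e^{i\omega}\Phi_\theta),\tag{7}$$
$$\int\log\det W_\theta=-\log\det(I-\Gamma X).\tag{8}$$

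*Proof.* The bounded real lemma [18, Ch. 21] states that, if $\Phi$ is stable and $\sqrt\theta(zI-\Phi)^{-1}\Gamma^{1/2}$ has $H_\infty$ norm less than one, then (6) has a unique stabilizing solution, and $0\le X<\Gamma^{-1}$. The norm condition is $\theta<\bar\theta$. The linearization of (6) is $Y\mapsto Y-\Phi_\theta^TY\Phi_\theta$, which is invertible. Continuity follows from the implicit function theorem and uniqueness.

For $\theta>0$, (6) gives $X\geq\theta I$ and $X>\Phi^T(X^{-1}-\Gamma)^{-1}\Phi$. Taking the other Schur complement gives $X^{-1}-\Gamma>\Phi X^{-1}\Phi^T$. Thus $Y=X^{-1}-\Pi$ satisfies $Y>\Phi Y\Phi^T$, so $Y>0$.

To obtain (7), expand its right side and use
$$(\Gamma^{-1}-X)\Phi_\theta=\Gamma^{-1}\Phi,\qquad \Phi_\theta^T(\Gamma^{-1}-X)\Phi_\theta=\Phi^T\Gamma^{-1}\Phi+X-\theta I .$$
Then (8) follows because $\int\log|\det(I-e^{i\omega}M)|=0$ for every stable $M$. ∎

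Put $U=(I-\Pi X)^{-1}$ and $K=XU$, so that $U=I+\Pi K$. In the rest of this section, $\mu$ is a stationary law with $d(\mu)\le c$. Define
$$r_t=\mathbb E_\mu[m_t|\nu_s,s<t],\qquad \delta_t=\Phi r_{t+1}+L\nu_t-r_t,\qquad \Delta=\mathbb E_\mu[\delta_0\delta_0^T].$$
Thus $r_t$ is the forecast of the nominal smoother. Since $\delta_t=\mathbb E_\mu[m_t|\nu_s,s\le t]-r_t$, the $\delta_t$ are martingale differences. We set
$$V(\mu)=\inf_{0<\theta<\bar\theta}\frac{2(c-d(\mu))-\log\det(I-\Gamma X)+\operatorname{tr}(K\Delta)}{\theta}.\tag{9}$$
The optimal filter will be
$$g^*_t=r_t+\Pi q_t,\qquad q_{t+1}=\Phi^T(q_t+K\delta_t).\tag{10}$$
In this section, forward and backward recursions are understood through their stationary solutions. Let $\mathcal G$ be the space of square integrable sequences of the form $g_t=g(\nu_{t-1},\nu_{t-2},\dots)$.

**Proposition 3.1.** Let $\theta\in[0,\bar\theta)$ and $u=m-g^*$. Then $z=W_\theta u$ solves
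$$z_t=\Phi_\theta z_{t+1}+U\delta_t.\tag{11}$$
Furthermore, $g^*$ minimizes $\langle m-g,W_\theta(m-g)\rangle$ over $\mathcal G$, and $\theta\langle u,W_\theta u\rangle=\operatorname{tr}(K\Delta)$.

*Proof.* Define $z$ by (11) and put $\lambda_t=Xz_t+q_t$. By (6) and (10),
$$\Phi^T\lambda_t=(X-\theta I)z_{t+1}+q_{t+1}=\lambda_{t+1}-\theta z_{t+1}.\tag{12}$$
We have $(m-r)_t-\Phi(m-r)_{t+1}=\delta_t$ and $\Phi\Pi\Phi^T=\Pi-\Gamma$. Hence
$$u_t-\Phi u_{t+1}=U\delta_t-\Gamma(q_t+K\delta_t).$$
Multiplying (11) by $I-\Gamma X$ gives
$$z_t-\Phi z_{t+1}=U\delta_t+\Gamma(Xz_t-K\delta_t).$$
Subtracting, $(z-u)_t-\Phi(z-u)_{t+1}=\Gamma\lambda_t$. Together with (12), this says that $z-u=\theta Sz$, that is, $z=W_\theta u$.

By (11), $z_t$ is a series in $\delta_s$, $s\ge t$. Thus $\langle g,z\rangle=0$ for all $g\in\mathcal G$. This proves that $g^*$ is a minimizer, because $W_\theta$ is positive. Finally, (6) gives
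$$X=\theta\sum_{j\ge0}(\Phi^T)^j\Phi_\theta^j.\tag{13}$$
Since $(m-r)_t=\sum_j\Phi^j\delta_{t+j}$, we obtain $\theta\langle u,z\rangle=\theta\langle m-r,z\rangle=\operatorname{tr}(XU\Delta)$. ∎

The next lemma bounds the divergence needed to move the state without changing the output law.

**Lemma 3.2.** Let $\nu$ have law $\mu$, and let $b$ be a square integrable stationary function of the whole sequence $\nu$. Let $\xi$ be a zero-mean stationary Gaussian process, independent of $\nu$, with spectral density $SW_\theta$. Then the stationary model $Q$ defined by $e=m+b+\xi$ satisfies
$$2k(Q)\le2d(\mu)+\langle b,S^{-1}b\rangle+\int\big[\operatorname{tr}(W_\theta-I)-\log\det W_\theta\big].$$

*Proof.* Let $\bar h$ denote the differential entropy rate. By (5) and stationarity,
$$k(Q)=-\mathbb E\log\mathcal N_I(\nu_0)-\mathbb E\log\mathcal N_\Gamma(\eta_0)-\bar h(e,\nu).$$
Likewise, $d(\mu)=-\mathbb E\log\mathcal N_I(\nu_0)-\bar h(\nu)$. Conditioning a block of $e$ on all of $\nu$ can only reduce its entropy, so $\bar h(e,\nu)\ge\bar h(\nu)+\bar h(\xi)$. Also,
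$$2\bar h(\xi)=n+\log\det(2\pi\Gamma)+\int\log\det W_\theta .$$
By (4), $\eta_t=(b+\xi)_t-\Phi(b+\xi)_{t+1}$, and therefore
$$-2\mathbb E\log\mathcal N_\Gamma(\eta_0)=\log\det(2\pi\Gamma)+\langle b,S^{-1}b\rangle+\int\operatorname{tr}W_\theta .$$
Combining these relations proves the claim. ∎

To select $\theta$, define
$$\Sigma_\theta=\Phi_\theta\Sigma_\theta\Phi_\theta^T+U\Delta U^T+(\Gamma^{-1}-X)^{-1},$$
$$2\kappa(\theta)=\theta\operatorname{tr}\Sigma_\theta-\operatorname{tr}(K\Delta)+\log\det(I-\Gamma X).\tag{14}$$

**Proposition 3.2.** There exists $\theta\in[0,\bar\theta)$ with $d(\mu)+\kappa(\theta)=c$, and we take $\theta=0$ if $d(\mu)=c$. For this $\theta$, let $Q_\mu$ be the stationary model in which $\nu$ has law $\mu$ and
$$e_t=g^*_t+\varepsilon_t,\qquad \varepsilon_t=\Phi_\theta\varepsilon_{t+1}+U\delta_t+w_t.\tag{15}$$
Here $w$ is white Gaussian noise with covariance $(\Gamma^{-1}-X)^{-1}$, independent of $\nu$. If $\mu$ is ergodic, then $Q_\mu$ is ergodic and belongs to $\mathcal B_c(\mu)$. Moreover, $\operatorname{tr}\Sigma_\theta\ge V(\mu)$, and every filter satisfies
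$$J_T(g,Q_\mu)=\operatorname{tr}\Sigma_\theta+\frac1T\sum_{t=1}^T\mathbb E_\mu|g_t-g^*_t|^2.\tag{16}$$

*Proof.* Consider (15) for an arbitrary $\theta$. Then $\varepsilon$ has covariance $\Sigma_\theta$, and $\varepsilon=z+\xi$ with $\xi_t=\Phi_\theta\xi_{t+1}+w_t$. By (7), $\xi$ has spectral density $SW_\theta$. By Proposition 3.1, $e=m+b+\xi$ with $b=z-u=\theta Sz$, and
$$\langle b,S^{-1}b\rangle=\theta\langle z,z\rangle-\operatorname{tr}(K\Delta).$$
Since $W_\theta-I=\theta SW_\theta$, equations (8) and (14) give
$$2\kappa(\theta)=\langle b,S^{-1}b\rangle+\int\big[\operatorname{tr}(W_\theta-I)-\log\det W_\theta\big].\tag{17}$$

The function $\kappa$ is continuous and $\kappa(0)=0$. The integrand in (17) is at least $\|W_\theta\|/2-1$. Choose $\omega_0$ and a unit vector $a$ with $a^*S(\omega_0)a=1/\bar\theta$. The smooth function $a^*S(\omega)a$ has a maximum at $\omega_0$. Hence, for some constant $\gamma>0$,
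$$\|W_\theta(\omega)\|\ge\big(1-\theta/\bar\theta+\gamma(\omega-\omega_0)^2\big)^{-1}.$$
It follows that $\kappa(\theta)\to\infty$ as $\theta\uparrow\bar\theta$, so the required $\theta$ exists.

For this $\theta$, Lemma 3.2 and (17) give $k(Q_\mu)\le c$. If $\mu$ is ergodic, so is $(\nu,w)$, because $w$ is i.i.d. and independent of $\nu$. Thus $Q_\mu$ is ergodic and lies in $\mathcal B_c(\mu)$. Identity (16) holds because $\mathbb E[\varepsilon_t|\nu_s,s<t]=0$.

If $\theta>0$, then (14) shows that $\operatorname{tr}\Sigma_\theta$ equals the quotient in (9). If $\theta=0$, then $d(\mu)=c$. By (13), the quotient then tends to $\operatorname{tr}\sum_j\Phi^j(\Gamma+\Delta)(\Phi^T)^j=\operatorname{tr}\Sigma_0$ at the left end of the interval. In both cases $\operatorname{tr}\Sigma_\theta\ge V(\mu)$. ∎

The equation $d(\mu)+\kappa(\theta)=c$ divides the tolerance into a part that is visible in the data and a part that is hidden from them. To treat the whole ball we need one more fact.

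**Lemma 3.3.** There is an ergodic Gaussian law $\mu''$ with $d(\mu'')\le d(\mu)$ and $V(\mu'')\ge V(\mu)$.

*Proof.* Let $\mu'$ be the zero-mean Gaussian law with the same moments $\mathbb E[\nu_t\nu_s^T]$ as $\mu$. It has maximal entropy, so $d(\mu')\le d(\mu)$. Under $\mu'$, the minimizer in Proposition 3.1 is a limit of finite linear combinations of past residuals. These combinations have the same cost under $\mu$. Hence $\operatorname{tr}(K\Delta(\mu))\le\operatorname{tr}(K\Delta(\mu'))$ for every $\theta$.

Let $\mu''$ be the law of the moving average part in the Wold decomposition of $\mu'$. It is ergodic. It has the same innovations and moving average coefficients as $\mu'$, and no larger variance. Thus $\Delta(\mu'')=\Delta(\mu')$ and $d(\mu'')\le d(\mu')$. The claim follows from (9). ∎

## IV. The adaptive filter

The filter (10) depends on $\mu$, and the errors of competing filters cannot be observed. We will compare filters through upper bounds on their errors that can be computed from the data.

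For each $l$, fix a countable set $\mathcal D_l$ which is uniformly dense among the continuous functions with compact support on $(\mathbb R^p)^l$. A *candidate* is a triple $a=(\theta,g,\psi)$ of the following kind:

- $\theta\in(0,\bar\theta)$ is rational.
- $g_t=g(\nu_{t-l},\dots,\nu_{t-1})$, where the entries of $g$ belong to some $\mathcal D_l$.
- For some $l'$ and $h\in\mathcal D_{l'+1}$,
$$\psi_t=h(\nu_{t-l'},\dots,\nu_t)-\log\int_{\mathbb R^p}e^{h(\nu_{t-l'},\dots,\nu_{t-1},y)}\mathcal N_I(y)\,dy .$$

Thus $\psi_t$ is bounded, and $e^{\psi_t}\mathcal N_I(\nu_t)$ is a conditional density for $\nu_t$. Its role is to detect the visible part of the tolerance. We enumerate the candidates as $a_1,a_2,\dots$

Consider a block of times $s<t\le s+N$. Let $u$ be the vector which stacks
$$u_t=\sum_{j=0}^{s+N-1-t}\Phi^jL\nu_{t+j}-g_t,\qquad s<t\le s+N,$$
and define
$$\Lambda(\theta,g)=\frac1Nu^T[W_\theta]_Nu+\frac1\theta\int\log\det W_\theta,\qquad \bar\psi=\frac1N\sum_{t=s}^{s+N-1}\psi_t .$$
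Both quantities are $\mathcal Y_{s+N}$-measurable, and $\Lambda\ge0$. Up to a boundary term, the error on the block is
$$\mathcal R(g)=\frac1N\sum_{t=s+1}^{s+N}\big|e_t-\Phi^{s+N-t}e_{s+N}-g_t\big|^2 .$$

**Lemma 4.1.** Let $Q\in\mathcal B_c$. There are $\mathcal Y_s$-measurable variables $\beta_{s,N}\ge0$, with $\sup_s\mathbb E\beta_{s,N}\to0$ as $N\to\infty$, such that
$$\mathbb E[1_\Omega\mathcal R(g)|\mathcal Y_s]\le\mathbb E\Big[\frac2\theta(c+\beta_{s,N}-\bar\psi)+1_\Omega\Lambda(\theta,g)\,\Big|\,\mathcal Y_s\Big].\tag{18}$$
This holds for all $g$ and $\psi$ as above, all $\theta\in(0,\bar\theta)$, and all events $\Omega\in\mathcal Y_{s+N}$.

*Proof.* Condition on $\mathcal F_s$. By (5), the nominal density of $(e_{t+1},\nu_t)_{s\le t<s+N}$ is $f=f_0\,\mathcal N_\Gamma(\eta_s)/\mathcal N_P(e_s)$, where
$$f_0=\mathcal N_P(e_{s+N})\prod_{t=s}^{s+N-1}\mathcal N_I(\nu_t)\prod_{t=s+1}^{s+N-1}\mathcal N_\Gamma(\eta_t).$$
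The change of variables from $e_t$ to $\eta_t$, $s<t<s+N$, is unit triangular. Hence $f_0$ is a probability density.

Iterating (4) gives $N\mathcal R(g)=|u+\xi|^2$, where $\xi_t=\sum_{j=0}^{s+N-1-t}\Phi^j\eta_{t+j}$. Under $f_0$, the vector $\xi$ is zero-mean Gaussian and independent of the residuals. Extending its series to infinity adds an independent term, so its covariance $Z$ satisfies $Z\le[S]_N$. Thus $I-\theta Z\ge[W_\theta^{-1}]_N>0$, and
$$2\log\mathbb E_{f_0}\big[e^{\theta|u+\xi|^2/2}\,\big|\,\nu\big]=\theta u^T(I-\theta Z)^{-1}u-\log\det(I-\theta Z)\le N\theta\Lambda(\theta,g).$$
The last step uses two standard facts about a positive definite symbol $M$. The first is $[M]_N^{-1}\le[M^{-1}]_N$. The second is Szegő's inequality $\log\det[M]_N\ge N\int\log\det M$.

Consequently, the function
$$f_1=f_0\exp\Big(N\bar\psi+\frac{N\theta}2\,1_\Omega\big(\mathcal R(g)-\Lambda(\theta,g)\big)\Big)$$
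has integral at most one. To see this, integrate first over the $\eta_t$ and $e_{s+N}$, and then over the $\nu_t$ in decreasing order of $t$.

By the chain rule and convexity, the divergence of the actual conditional law of the block from $f$ is at most $N\mathbb E[\bar k_{s,N}|\mathcal F_s]$. Applying (1) to $\log(f_1/f)$, which has quadratic growth, gives
$$\mathbb E[\log(f_1/f)|\mathcal F_s]\le N\mathbb E[\bar k_{s,N}|\mathcal F_s].$$
Also, $2\log(f_0/f)\ge-e_s^TP^{-1}e_s-\log\det(P\Gamma^{-1})$. Conditioning on $\mathcal Y_s\subset\mathcal F_s$ yields (18) with
$$\beta_{s,N}=\big(\mathbb E[\bar k_{s,N}|\mathcal Y_s]-c\big)^++\frac1{2N}\mathbb E\big[e_s^TP^{-1}e_s+\log\det(P\Gamma^{-1})\,\big|\,\mathcal Y_s\big].$$
Its mean tends to zero uniformly in $s$, by (3) and the boundedness of $\mathbb E|e_s|^2$. ∎

We can now define the filter $\hat g$. Time is divided into stages $j=1,2,\dots$ Stage $j$ uses the candidates $a_1,\dots,a_j$ and blocks of length $N=j$. Let $\gamma_j$ be a bound on $|g_t|$ for these candidates. On each block of the stage, put
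$$\Omega=\Big\{\frac1N\sum_{t=s}^{s+N-1}|\nu_t|^2\le j(1+\gamma_j^2)\Big\},$$
and give a candidate the *score*
$$\ell(a)=\frac2\theta(c-\bar\psi)^++1_\Omega\Lambda(\theta,g).\tag{19}$$
On $\Omega$, the quantity $|u|^2/N$ is bounded by a known constant. We can therefore fix deterministic numbers $1\le b_1\le b_2\le\cdots$ such that the scores of $a_1,\dots,a_j$ in stage $j$ lie in $[0,b_j]$.

Stage $j$ consists of $\lceil(j+1)^4b_{j+1}^2\rceil$ blocks. On each of them the filter proceeds in two steps:

1. It computes probability weights $\pi_a$ on $a_1,\dots,a_j$ proportional to $\exp(-\ell^{\rm tot}(a)/(jb_j^2))$. Here $\ell^{\rm tot}(a)$ is the sum of the scores on the earlier blocks of the stage.
2. It outputs $\hat g_t=\sum_a\pi_ag_t^a$ for $s<t\le s+N$, where $g^a$ is the estimator of candidate $a$.

The weights are $\mathcal Y_s$-measurable. Hence $\hat g$ is a filter, and it depends only on $(A,B,C,D,c)$. In what follows, $T$ is the end of a block and $\sum_{\rm bl}$ is the sum over the blocks up to $T$. Both the number of these blocks and the length of the last one are $o(T)$.

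**Lemma 4.2.** Let $Q\in\mathcal B_c$, and let $\mu_T\to\mu$ along a sequence of block ends. Then $d(\mu)\le c$ and, along this sequence,
$$\inf_a\ \limsup_T\ \frac1T\sum_{\rm bl}N\,\mathbb E\ell(a)\le V(\mu).$$

*Proof.* Fix $a=(\theta,g,\psi)$. We first show that the positive part in (19) has no asymptotic effect.

Divide a block of length $N$ into sub-blocks of length $N'=\lfloor\sqrt N\rfloor$ and a remainder. By (18) with $\Omega=\emptyset$, the average of $\psi_t$ on a sub-block starting at $s'$ has conditional mean at most $c+\beta_{s',N'}$, given $\mathcal Y_{s'}$. The deviations from these conditional means are bounded martingale differences. Thus, uniformly in $s$,
$$\mathbb E(\bar\psi-c)^+\le\sup_{s'}\mathbb E\beta_{s',N'}+O(N^{-1/4})\to0 .$$
Since $\psi$ is bounded and continuous, $T^{-1}\sum_{\rm bl}N\mathbb E\bar\psi\to\mathbb E_\mu\psi_0$. It follows that $\mathbb E_\mu\psi_0\le c$ and
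$$\frac1T\sum_{\rm bl}N\,\mathbb E(c-\bar\psi)^+\to c-\mathbb E_\mu\psi_0.\tag{20}$$

Next, $u_t$ differs from $m_t-g_t$ by a term whose $L^2$ norm decays geometrically in $s+N-t$. The coefficients of $W_\theta$ also decay geometrically. Hence, uniformly over the blocks,
$$\mathbb E\,u^T[W_\theta]_Nu=\sum_{t=s+1}^{s+N}\mathbb E\big[(m-g)_t^T\,(W_\theta(m-g))_t\big]+O(1).$$
Truncating the series for $m$ and $W_\theta$ changes each summand, and its counterpart under $\mu$, by a uniformly small amount. The truncated integrand is a continuous function of finitely many residuals, with quadratic growth. Weak convergence and uniform integrability then give
$$\frac1T\sum_{\rm bl}\mathbb E\,u^T[W_\theta]_Nu\to\langle m-g,W_\theta(m-g)\rangle,\tag{21}$$
where the right side is computed under $\mu$. By (8), (20), (21) and $1_\Omega\le1$, the upper limit in the statement is at most
$$\frac{2(c-\mathbb E_\mu\psi_0)-\log\det(I-\Gamma X)}\theta+\langle m-g,W_\theta(m-g)\rangle.\tag{22}$$

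It remains to optimize over the candidates. The rate $d(\mu)$ is the increasing limit, as $l\to\infty$, of
$$D_{KL}\big(\mathrm{law}(\nu_{-l},\dots,\nu_0)\,\|\,\mathrm{law}(\nu_{-l},\dots,\nu_{-1})\otimes\mathcal N_I\big).$$
By Jensen's inequality, $\mathbb E_\mu\psi_0$ is at least the expression in (1) for this divergence, evaluated at the function $h$ defining $\psi$. Hence $d(\mu)\le\sup_\psi\mathbb E_\mu\psi_0\le c$.

The functions $g$ of the candidates are dense in $\mathcal G$. By Proposition 3.1, the infimum over $g$ of the last term in (22) is $\operatorname{tr}(K\Delta)/\theta$. Finally, the quotient in (9) is continuous in $\theta$, so rational values suffice. ∎

We can now prove the main result. Let $V^*$ be the supremum of $V(\mu)$ over the stationary laws with $d(\mu)\le c$.

**Theorem 4.1.** Under the assumptions of Section II, for every $c>0$ the filter $\hat g$ has the following properties.

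(i) For every $Q\in\mathcal B_c$,
$$J(\hat g,Q)\le\sup_{\mu\in\mathcal M(Q)}V(\mu).$$

(ii) For every ergodic stationary $\mu$ with $d(\mu)\le c$,
$$\sup_{Q\in\mathcal B_c(\mu)}J(\hat g,Q)=\inf_g\sup_{Q\in\mathcal B_c(\mu)}J(g,Q)=V(\mu).$$

(iii) Over the whole ball,
$$\sup_{Q\in\mathcal B_c}J(\hat g,Q)=\inf_g\sup_{Q\in\mathcal B_c}J(g,Q)=V^*.$$

The infima range over all filters. In (ii) they include those designed with knowledge of $\mu$.

*Proof.* (i) Rounding $T$ up to the end of its block changes neither $J(\hat g,Q)$ nor $\mathcal M(Q)$. In particular, Lemma 4.2 gives $d(\mu)\le c$ for all $\mu\in\mathcal M(Q)$. Choose a sequence of block ends along which $J_T(\hat g,Q)\to J(\hat g,Q)$ and $\mu_T\to\mu$.

We first bound the error by the scores. The factor $2/\theta$ in (18) is unbounded over the candidates, so we fix $\tau\in(0,\bar\theta)$ and put $\rho=(1-\tau/\bar\theta)^{-1}$. For $\theta<\tau$ we have $W_\tau\le\rho I\le\rho W_\theta$. Using $x\le-\log(1-x)\le x/(1-x)$, we also have
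$$\tau^{-1}\log\det W_\tau\le\rho\operatorname{tr}S\le\rho\,\theta^{-1}\log\det W_\theta .$$
Thus $\Lambda(\tau,g)\le\rho\Lambda(\theta,g)$. Applying (18) with $\max(\theta,\tau)$ in place of $\theta$ gives, for every candidate,
$$\mathbb E[1_\Omega\mathcal R(g^a)|\mathcal Y_s]\le\frac2\tau\beta_{s,N}+\rho\,\mathbb E[\ell(a)|\mathcal Y_s].\tag{23}$$

On a block of stage $j$ we have $\mathcal R(\hat g)\le2\mathcal R(0)+2\gamma_j^2$. By Markov's inequality, $(1+\gamma_j^2)\,\mathbb P(\Omega^c)=O(1/j)$. The variables $\mathcal R(0)$ are uniformly integrable over all blocks. Hence $\mathbb E[1_{\Omega^c}\mathcal R(\hat g)]\to0$ as $j\to\infty$, uniformly over the blocks of the stage. Since $\mathcal R$ is convex and the weights are $\mathcal Y_s$-measurable, (23) yields, with the same uniformity,
$$\mathbb E\mathcal R(\hat g)\le\rho\,\mathbb E\sum_a\pi_a\ell(a)+o(1).\tag{24}$$

Next we compare the weighted scores with those of a fixed candidate $a'$. Consider exponential weights with rate $\zeta$ on $j$ candidates, with arbitrary losses in $[0,b]$. After any number $i$ of rounds, the total weighted loss exceeds that of each candidate by at most $(\log j)/\zeta+i\zeta b^2/8$ [15, Theorem 2.2]. In stage $j$ we have $\zeta=1/(jb_j^2)$. After multiplication by the block length, the excess is at most $j^2b_j^2\log j+T_j/j$, where $T_j$ is the time spent in that stage up to $T$.

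If $T$ lies in stage $j\ge2$, the terms of the first kind from all stages sum to at most $j^4b_j^2$. By the choice of the length of stage $j-1$, this is at most $T/(j-1)$. The terms of the second kind sum to $o(T)$. Only finitely many blocks do not use $a'$. Therefore, on every sample path and with a deterministic remainder,
$$\sum_{\rm bl}N\sum_a\pi_a\ell(a)\le\sum_{\rm bl}N\ell(a')+o(T).\tag{25}$$

Combining (24), (25) and Lemma 4.2, and then letting $\tau\downarrow0$, gives
$$\limsup_T\frac1T\sum_{\rm bl}N\,\mathbb E\mathcal R(\hat g)\le V(\mu).$$
The boundary terms $\Phi^{s+N-t}e_{s+N}$ have bounded total mean square on each block, hence total mean square $o(T)$. By Minkowski's inequality, $J(\hat g,Q)\le V(\mu)$.

(ii) By (i), the first quantity is at most $V(\mu)$. By Proposition 3.2, $Q_\mu\in\mathcal B_c(\mu)$ and $J(g,Q_\mu)\ge V(\mu)$ for every $g$.

(iii) By (i), the first quantity is at most $V^*$. By (ii), the second is at least $V(\mu)$ for each ergodic $\mu$ with $d(\mu)\le c$. By Lemma 3.3, the supremum of these values is $V^*$. ∎

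**Corollary 4.1.** Let $\mu$ be ergodic with $d(\mu)\le c$, and choose $\theta$ as in Proposition 3.2. Then $V(\mu)=\operatorname{tr}\Sigma_\theta$. Every filter which is minimax over $\mathcal B_c(\mu)$, in particular $\hat g$, satisfies
$$\frac1T\sum_{t=1}^T\mathbb E_\mu|g_t-g_t^*|^2\to0.\tag{26}$$
Moreover, $(g^*,Q_\mu)$ is a saddle point: for every stationary $Q\in\mathcal B_c(\mu)$ and every $g\in\mathcal G$,
$$\mathbb E_Q|e_0-g_0^*|^2\le\mathbb E_{Q_\mu}|e_0-g_0^*|^2\le\mathbb E_{Q_\mu}|e_0-g_0|^2 .$$

*Proof.* A minimax filter has $J(g,Q_\mu)\le V(\mu)\le\operatorname{tr}\Sigma_\theta$. The first two claims then follow from (16). The left inequality follows from $J(\hat g,Q)\le V(\mu)$, from (26) for $\hat g$, and from Minkowski's inequality. The right one holds because $g^*_0$ is the conditional mean of $e_0$ under $Q_\mu$. ∎

The limit filter (10) is finite dimensional when $\mu$ is Gaussian with a stable innovation representation $\chi_{t+1}=A_\mu\chi_t+B_\mu\iota_t$, $\nu_t=C_\mu\chi_t+\iota_t$. Indeed, if $O$ solves $O=\Phi OA_\mu+LC_\mu$, then $r_t=O\chi_t$ and $\delta_t=(\Phi OB_\mu+L)\iota_t$.

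## V. Performance analysis

We now compare $\hat g$ with an arbitrary linear filter whose coefficients are deterministic and possibly time-varying. This class includes the robust Kalman filter of [1], [2] for any design tolerance, whether or not its gain converges. Note that $L\ne0$ whenever $C\ne0$.

**Proposition 5.1.** For every such linear filter $g$, there is an ergodic stationary model $Q\in\mathcal B_c$ with
$$J(\hat g,Q)=\operatorname{tr}P,\qquad J(g,Q)\ge\operatorname{tr}P+2c\|L\|^2 .$$

*Proof.* Choose a unit vector $a\in\mathbb R^p$ with $|La|=\|L\|$. Let $\mu$ be the law of
$$\nu_t=\iota_t+2\sqrt c\,a\cos(\omega t+\varphi),$$
where $\iota$ is white Gaussian noise with unit variance, $\varphi$ is an independent uniform phase, and $\omega/2\pi$ is irrational. This law is ergodic, and its infinite past determines $\varphi$. Hence $d(\mu)=c$ and $\delta_t=L\iota_t$. It follows that $\theta=0$ and $\Sigma_0=P$, so $J(\hat g,Q_\mu)=\operatorname{tr}P$.

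Here $g^*=r$ is the sinusoid passed through $M(\omega)=(I-e^{i\omega}\Phi)^{-1}L$. Write $g_t=\sum_{j=1}^tH_{t,j}\nu_{t-j}$, and put
$$\bar H_T(\omega)=\frac1T\sum_{t=1}^T\sum_{j=1}^tH_{t,j}e^{-ij\omega},\qquad f_T(\omega)=|(\bar H_T(\omega)-M(\omega))a| .$$
By (16) and convexity,
$$J_T(g,Q_\mu)\ge\operatorname{tr}P+\int\operatorname{tr}(\bar H_T\bar H_T^*)+2c\,f_T(\omega)^2 .$$
If the integral is unbounded in $T$, any admissible $\omega$ proves the claim. Otherwise the $f_T$ are bounded in $L^2$, hence uniformly integrable. Since $\int\bar H_T=0$ and $\int M=L$, the reverse Fatou lemma gives
$$\int\limsup_Tf_T\ge\limsup_T\int f_T\ge|La|=\|L\| .$$
Thus $\limsup_Tf_T(\omega)\ge\|L\|$ on a set of positive measure, which contains an admissible $\omega$. ∎

## VI. Example

Consider a random walk observed in noise:
$$A=C=1,\qquad B=[\,1\ \ 0\,],\qquad D=[\,0\ \ \sqrt2\,].\tag{27}$$
Then $P=2$, $\Phi=\Gamma=\frac12$, $L=1$, $\Pi=\frac23$ and $\bar\theta=\frac12$. For $\theta=\frac13$ we find $X=\frac12$, $\Phi_\theta=\frac23$, $U=\frac32$ and $K=\frac34$.

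Suppose first that the output law is exactly nominal, so that $d(\mu)=0$, $r=0$ and $\Delta=1$. For $c=\frac12(1-\log\frac43)\approx0.356$, equation (14) gives $\kappa(\frac13)=c$. Hence
$$V(\mu)=\tfrac{21}4,\qquad g^*_{t+1}=\tfrac12g_t^*+\tfrac14\nu_t .$$
Since $g^*\ne0$, the Kalman filter is not minimax, even though its residuals have exactly their nominal law.

Suppose next that the random walk has constant drift $\sqrt{2c}$. Then $d(\mu)=c$ and $V(\mu)=2$, so $\hat g$ asymptotically pays nothing for the drift. The Kalman filter has error $2+8c$. Any constant gain in $(0,1)$ gives an error larger than $2+2c$.

The same model shows that (3) cannot be replaced by the unconditional constraint $\mathbb Ek_t\le c$.

**Proposition 6.1.** For model (27) and all sufficiently large $c$, the filter $\hat x_{t+1}=y_t$ has $J\le6.01\,c$ on every model with $\mathbb Ek_t\le c$ for all $t$. By contrast, any filter with property (ii) of Theorem 4.1 has $J\ge6.18\,c$ on one of these models.

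*Proof.* The error of the first filter is $[\,1\ \ {-\sqrt2}\,]v_t$, which has nominal variance $3$. By (1), its mean square is at most $3(2c-\log(1-\alpha))/\alpha$ for every $\alpha\in(0,1)$. This gives $J\le(6+o(1))c$ as $c\to\infty$.

For the second claim, let $\mu$ be the law of $\nu_t=\frac12\nu_{t-1}+\sigma\iota_t$, with $\iota$ as above. Take $\sigma$ to be the larger root of
$$d(\mu)=\tfrac12\big(\tfrac43\sigma^2-1-\log\sigma^2\big)=c .$$
Then $\delta_t=\frac43\sigma\iota_t$ and $\Delta=(\frac83+o(1))c$. Since $d(\mu)=c$, a filter $g$ with property (ii) satisfies (26) with $g^*=r$.

Put $u=m-r$, which has spectral density $2\Delta S$, and let $W=W_{1/3}$. By (7), $SW=\frac23|1-\frac23e^{i\omega}|^{-2}$. Hence $\int SW=\frac65$ and $\int(SW)^2=\frac{468}{125}$.

Let $Q_1$ be the model of Lemma 3.2 with $b=\frac13SWu$ and with $\xi$ of spectral density $S$. Then $e-r=Wu+\xi$, and therefore
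$$k(Q_1)\le c+\tfrac19\Delta\int(SW)^2=c+\tfrac{52}{125}\Delta,\qquad J(g,Q_1)\ge2\Delta\int SW^2=\tfrac{612}{125}\Delta .$$
Let $Q$ follow $Q_1$ with probability $c/(c+\frac{52}{125}\Delta)$, and the stationary nominal model otherwise. By convexity, $\mathbb Ek_t\le c$. On the other hand,
$$J(g,Q)\ge\frac{612\,\Delta\,c}{125c+52\Delta}=\Big(\frac{4896}{791}+o(1)\Big)c,$$
and $4896/791>6.18$. ∎

In this mixture, nature saves its tolerance on some observation paths and spends it on others. Conditioning on $\mathcal Y_s$ in (3) prevents such transfers.

## VII. Conclusion

We have solved the long-run robust filtering problem over the ball $\mathcal B_c$ for every ergodic output law that the ball allows. The optimal filter forecasts the nominal smoother and corrects the forecast by a linear recursion, whose gain comes from one Riccati-like equation. A single adaptive filter attains all the resulting minimax values and remains minimax over the whole ball, for any tolerance. That filter uses a growing family of candidates and is not designed for computational efficiency. Finite-horizon rates and efficient versions for parametric output laws remain open.
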